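\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\title{Entropy Averaging for Quantum Hamiltonian Flow\\
and Sharp Eigenfunction Bounds for Lipschitz Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
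\maketitle

\begin{abstract}
Mitra, Srinivasan, Wang and Wibisono showed that along the Hamiltonian flow of a convex potential, the position carries on average at most two thirds of the relative entropy. We prove a quantum counterpart with the same constant $2/3$. It needs no convexity of the potential, only Lipschitz coefficients, and it holds for R\'enyi divergences up to the optimal order.
As a consequence, we determine the growth exponent of the $L^p$ norms of spectral clusters for Lipschitz metrics, for every $p$ and in every dimension $d$. At frequency $\lambda$, Sogge's bound $\lambda^{d(1/2-1/p)-1/2}$ holds without loss for $p>2(d+2)/(d-1)$. For the remaining $p$, the bound is $\lambda^{\frac23(d-1)(1/2-1/p)}$ up to a logarithmic factor. Both exponents are sharp.
Koch, Smith and Tataru proved this for $d=2$, and an interval of exponents remained open for each $d\ge3$. We also enlarge the known lossless range on manifolds with boundary for $d\ge5$.
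The proof applies a virial inequality to the Brenier potential of the space-time points at which the wave focuses.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

%%%%%%%%%%
\section{Introduction}

A Hamiltonian flow conserves entropy on phase space, but it moves entropy between position and momentum. Recent analyses of accelerated sampling measure this exchange by optimal transport \cite{Lu26,MW26,MSWW26,LL26}. Mitra, Srinivasan, Wang and Wibisono \cite[Lemma~3]{MSWW26} isolated a statement about the deterministic flow alone. Let $\nu$ be log-concave and log-smooth, and run the flow with potential $-\log\nu$ from a position with law $\rho_0$ and an independent Gaussian momentum. Then the position laws $\rho_t$ satisfy
\begin{equation}\label{eq:MSWW}
\int_0^T\frac{2(T-t)}{T^2}\,\KL(\rho_t\dvert\nu)\dd t
\;\le\;\frac23\,\KL(\rho_0\dvert\nu)+\frac{\mathsf W_2^2(\rho_0,\nu)}{3T^2}\,.
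\end{equation}
So the flow cannot keep a distribution concentrated in position. This is why randomized Hamiltonian Monte Carlo mixes at the accelerated rate.

We ask how general this principle is: whether it holds for quantum dynamics, and whether it needs convexity. The quantum question turns out to be a known problem in harmonic analysis. Let $L$ be the nonnegative Laplacian of a compact $d$-dimensional Riemannian manifold. A \emph{spectral cluster} at frequency $\lambda$ is a linear combination $u$ of eigenfunctions of $\sqrt L$ with eigenvalues in $[\lambda,\lambda+1]$. If $\|u\|_2=1$, then $|u|^2$ is the position density of a nearly stationary quantum state, and the norms $\|u\|_p$ encode its R\'enyi divergences from the uniform distribution. Define
\begin{equation}\label{eq:exponents}
\sigma(p)=d\Big(\frac12-\frac1p\Big)-\frac12\,,\qquad
\delta(p)=\frac{2(d-1)}3\Big(\frac12-\frac1p\Big)\,,\qquad
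p_*=\frac{2(d+2)}{d-1}\,.
\end{equation}
Two facts frame the problem:
\begin{itemize}
\item For smooth metrics, $\|u\|_p\lesssim\lambda^{\sigma(p)}$ when $p\ge 2(d+1)/(d-1)$, and this is sharp \cite{Sog88}. The bound extends to $C^{1,1}$ metrics \cite{Smi06a}.
\item For Lipschitz metrics, there are clusters with $\|u\|_p\gtrsim\lambda^{\delta(p)}$ \cite{SS94}. This exceeds $\lambda^{\sigma(p)}$ exactly when $p<p_*$.
\end{itemize}
The Lipschitz class is the one in which the force is bounded. It is also the class obtained by doubling a manifold across its boundary. The problem is to decide whether $\max\{\sigma(p),\delta(p)\}$ is the true exponent. Table~\ref{tab:prior} lists the ranges in which, to our knowledge, this bound had been proved.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llcl}
\textbf{Reference}&\textbf{Setting}&\textbf{Dimension}&\textbf{Range of $p$}\\
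\midrule
\cite{Smi06b}&Lipschitz metric&$d\ge2$&$p\le\frac{2(d+1)}{d-1}$ and $p=\infty$\\
\cite{KST14}&Lipschitz metric&$d=2$&all $p$, with logarithmic loss for $6<p\le8$\\
\cite{KST14}&Lipschitz metric&$d\ge3$&$p>\frac{6d-2}{d-1}$\\
\cite{SS07}&smooth, with boundary&$d=2$&all $p$\\
\cite{SS07}&smooth, with boundary&$d\ge3$&$p\ge5$ if $d=3$, and $p\ge4$ if $d\ge4$\\
\bottomrule
\end{tabular}
\caption{Earlier spectral cluster bounds with exponent $\max\{\sigma(p),\delta(p)\}$.}
\label{tab:prior}
\end{table}

\subsection{The quantum Hamiltonian flow}

Let $\hbar\in(0,\frac12]$ and $D=-i\nabla_x$. Given a Hamiltonian
\[
H(t,x,\xi)=\tfrac12|\xi|^2+f(t,x,\xi)\,,\qquad x,\xi\in\R^n\,,
\]
we study the equation
\begin{equation}\label{eq:QHF}\tag{\textsf{QHF}}
i\hbar\,\partial_tu=H(t,x,\hbar D)\,u+\hbar F\,.
\end{equation}
When $f$ is a potential and $F=0$, this is the Schr\"odinger equation whose classical limit is the flow used in Hamiltonian Monte Carlo. We let $f$ depend on $t$ and $\xi$ because a spectral cluster in dimension $d=n+1$ locally solves an equation of this form, with $\hbar=1/\lambda$ and one coordinate as time.

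\subsection{Our contributions}

We prove Strichartz estimates for \eqref{eq:QHF} when $f$ is merely Lipschitz in $(t,x)$, and we deduce that $\max\{\sigma(p),\delta(p)\}$ is the true exponent for Lipschitz metrics in all dimensions. Table~\ref{tab:ours} summarizes the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{llll}
\textbf{Setting}&\textbf{Range}&\textbf{Bound}&\textbf{Result}\\
\midrule
\eqref{eq:QHF}, in $L^q_tL^p_x$&$\frac3q+\frac np<\frac n2$, \ $q>2+\frac2n$&same as the free flow&Theorem~\ref{thm:flow}\\
Lipschitz metric&$p_*<p\le\infty$&$\lambda^{\sigma(p)}$&Theorem~\ref{thm:cluster}\\
Lipschitz metric&$2\le p\le p_*$&$\lambda^{\delta(p)}\log^3\lambda$&Theorem~\ref{thm:cluster}\\
smooth, with boundary&$p_*<p\le\infty$&$\lambda^{\sigma(p)}$&Corollary~\ref{cor:boundary}\\
R\'enyi divergence of order $r$&$1\le r\le p_*/2$&$(\frac23+o(1))\log\lambda^{d-1}$&Corollary~\ref{cor:renyi}\\
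\bottomrule
\end{tabular}
\caption{Results of this paper. Multiplicative constants are omitted in the $L^p$ bounds.}
\label{tab:ours}
\end{table}

Our framework comes from Koch, Smith and Tataru \cite{KST14}. Time is cut into intervals of length $\hbar^{1/3}$, on which the smooth theory applies \cite{Tat01,Smi06b}. On each interval the solution is expanded in wave packets, and packets that meet at a common point are grouped into \emph{bushes}. The difficulty is to bound the number of bushes over all intervals. In \cite{KST14} this is done by estimating how much energy can pass from one bush to another.

Our new step treats all the bushes at once. We take the optimal transport from their centers to a uniform measure, and use its convex potential as a virial weight. The potential has a conical singularity at every center. A packet pays for each singularity that it crosses, and the virial inequality bounds the total payment. Using a transport map in a virial identity for Hamiltonian flow is the idea behind \eqref{eq:MSWW} and \cite{Lu26}. Transport in space-time, rather than at each fixed time, is due to Serre \cite{Ser18}, who also used it to count collisions of hard spheres \cite{Ser21}. Lemma~\ref{lem:count} below is an analogue of that count for waves. Serre's theorem concerns positive semidefinite tensors, and the stress tensor of a wave is not one, so we argue directly with wave packets.

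%%%%%%%%%%
\section{Background}\label{sec:background}

We write $\langle z\rangle=1+|z|$, and $\|\cdot\|$ for the $L^2$ norm, the $\ell^2$ norm and the corresponding operator norms. Constants implicit in $\lesssim$ and $O(\cdot)$ may depend on the dimension, the exponents and the bounds on the coefficients. They never depend on $\hbar$ or $\lambda$.

\paragraph{R\'enyi divergence.}
For probability measures $\rho\ll\mu$ and $r>1$, let $\Ren_r(\rho\dvert\mu)=\frac1{r-1}\log\int(\mathrm d\rho/\mathrm d\mu)^r\dd\mu$, and let $\Ren_1=\KL$. This quantity is nondecreasing in $r$.

\paragraph{Quantization.}
Call a symbol $e(x,\xi)$ \emph{admissible} if it vanishes for large $|\xi|$ and every $\partial_\xi^\alpha e$ is bounded and Lipschitz in $x$, uniformly in $\xi$. By Fourier inversion, $e(x,\xi)=\int h(x,\zeta)e^{i\zeta\cdot\xi}\dd\zeta$, where $h$ and $\nabla_xh$ decay rapidly in $\zeta$, uniformly in $x$. The left and Weyl quantizations are
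\begin{equation}\label{eq:quant}
e(x,\hbar D)u(x)=\int h(x,\zeta)\,u(x+\hbar\zeta)\dd\zeta\,,\qquad
e^w(x,\hbar D)u(x)=\int h(x+\tfrac{\hbar\zeta}2,\zeta)\,u(x+\hbar\zeta)\dd\zeta\,.
\end{equation}
Both have norm at most $\int\sup_x|h(x,\zeta)|\dd\zeta$, and $e^w$ is self-adjoint when $e$ is real. The Lipschitz bound on $h$ shows that the two quantizations differ by $O(\hbar)$, and that
\begin{equation}\label{eq:calculus}
e_1(x,\hbar D)\,e_2(x,\hbar D)=(e_1e_2)(x,\hbar D)+O(\hbar)\,,\qquad [\beta(\hbar D),b]=O(\hbar)
\end{equation}
for admissible $e_1,e_2$, for $\beta\in C_c^\infty$, and for Lipschitz $b(x)$. Without arguments, $e^w$ means $e^w(x,D)$.

\paragraph{Convex geometry.}
We use two classical theorems. By Brenier's theorem \cite{Bre91}, the uniform measure on a convex body is pushed to any finitely supported probability measure by the gradient of a Lipschitz convex function. By the Blaschke--Santal\'o inequality \cite{Sch14}, a symmetric convex body $C$ and its polar $C^\circ$ have volumes satisfying $|C|\,|C^\circ|\lesssim1$.

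\paragraph{Wave packets.}
Fix a Schwartz function $\phi$ such that $\hat\phi(\xi)=\int\phi(x)e^{-ix\cdot\xi}\dd x$ is supported in $[-1,1]^n$ and $\sum_{\eta\in\Z^n}|\hat\phi(\xi-\eta)|^2=1$. For $\gamma=(y,\eta)\in\Z^{2n}$, define
\[
\phi_\gamma(x)=e^{i\eta\cdot(x-y)}\phi(x-y)\,,\qquad (\V w)_\gamma=\langle w,\phi_\gamma\rangle\,.
\]
Parseval's identity for Fourier series shows that $\V\colon L^2(\R^n)\to\ell^2(\Z^{2n})$ is an isometry, so $\V^*\V=I$. We quote one result from microlocal analysis. It is often stated for a Gaussian window; expanding $\phi$ in Gaussian packets gives the form below.

\begin{proposition}[\cite{Tat04}; {\cite[Section~4]{KT05}}]\label{prop:tataru}
Let $K(s,z)$ be real, continuous in $s$ and smooth in $z\in\R^{2n}$, with $|\partial_z^\alpha K|\le c_\alpha$ for all $|\alpha|\ge2$. Let $U(s,r)$ be the propagator of $i\partial_s\psi=K^w\psi$, and let $\chi_{s,r}$ be the Hamiltonian flow of $K$ from time $r$ to time $s$. Then for $|s-r|\le1$ and every $l$,
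\[
|\langle U(s,r)\phi_\gamma,\phi_{\gamma'}\rangle|\le C_l\,\langle\gamma'-\chi_{s,r}(\gamma)\rangle^{-l}\,,
\]
where $C_l$ depends only on $l$, $n$, $\phi$ and the $c_\alpha$.
\end{proposition}

\paragraph{Standing assumption.}

\begin{assumption}\label{as:H}
The function $f$ is real and vanishes for $|\xi|\ge R$. Every $\partial_\xi^\alpha f$ is bounded and Lipschitz in $(t,x)\in\R^{1+n}$, uniformly in $\xi$. Moreover, $\frac12I\preceq\nabla_\xi^2H\preceq2I$.
\end{assumption}

This covers the Schr\"odinger equation with any bounded Lipschitz potential $f_0(t,x)$, after a momentum cutoff. Indeed, if $\Psi$ is a solution and $\beta\in C_c^\infty$, then by \eqref{eq:calculus} the function $u=\beta(\hbar D)\Psi$ solves \eqref{eq:QHF} with $\|F(t)\|\lesssim\|\Psi(0)\|$. Here $f$ is $f_0$ times a sufficiently wide cutoff in $\xi$.

%%%%%%%%%%
\section{Main delocalization results}

\subsection{When the state evolves by the quantum Hamiltonian flow}

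\begin{theorem}\label{thm:flow}
Let $n\ge1$ and let $H$ satisfy Assumption~\ref{as:H}. Let $u\in C([0,1];L^2(\R^n))$ solve \eqref{eq:QHF}, and suppose that each $u(t)$ has Fourier support in the ball of radius $R/\hbar$. Let $2+\frac2n<q<\infty$ and $2\le p\le\infty$. If
\begin{equation}\label{eq:range}
\frac3q+\frac np<\frac n2\,,
\end{equation}
then
\begin{equation}\label{eq:flow}
\|u\|_{L^q([0,1];L^p(\R^n))}\lesssim\hbar^{\frac1q-n(\frac12-\frac1p)}\Big(\|u(0)\|+\int_0^1\|F(t)\|\dd t\Big)\,.
\end{equation}
If equality holds in \eqref{eq:range}, then \eqref{eq:flow} holds with an additional factor $\log^3(1/\hbar)$.
\end{theorem}

The proof is in Section~\ref{sec:proof-flow}. The power of $\hbar$ in \eqref{eq:flow} is the one that scaling dictates for the free flow.

\subsection{When the state is a spectral cluster}

Let $\cM$ be a compact smooth manifold of dimension $d\ge2$, without boundary. Let $\g$ be a Lipschitz Riemannian metric on $\cM$, and let $\mu$ be a probability measure with a positive Lipschitz density. Let $L$ be the nonnegative self-adjoint operator on $L^2(\mu)$ with Dirichlet form $\int|\nabla u|_\g^2\dd\mu$. This includes the Laplace--Beltrami operator of $\g$. Recall the exponents in \eqref{eq:exponents}.

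\begin{theorem}\label{thm:cluster}
Let $\lambda\ge2$, and let $u$ be a spectral cluster of $L$ at frequency $\lambda$. Then
\begin{align*}
\|u\|_p&\lesssim\lambda^{\sigma(p)}\,\|u\|_2&&\text{for }p_*<p\le\infty\,,\\
\|u\|_p&\lesssim\lambda^{\delta(p)}(\log\lambda)^3\,\|u\|_2&&\text{for }2\le p\le p_*\,.
\end{align*}
\end{theorem}

We deduce Theorem~\ref{thm:cluster} from Theorem~\ref{thm:flow} in Appendix~\ref{app:cluster}. The next three statements are proved in Appendix~\ref{app:aux}.

\begin{corollary}\label{cor:boundary}
The bounds of Theorem~\ref{thm:cluster} hold for the Dirichlet and Neumann Laplacians of any compact smooth Riemannian manifold with smooth boundary.
\end{corollary}

For $d\ge5$, this lowers the threshold $p\ge4$ of \cite{SS07} to $p>2+6/(d-1)$. The next corollary is the counterpart of \eqref{eq:MSWW}.

\begin{corollary}\label{cor:renyi}
In the setting of Theorem~\ref{thm:cluster}, let $\|u\|_2=1$ and $\rho=|u|^2\mu$. For $1\le r\le\frac{d+2}{d-1}$, as $\lambda\to\infty$,
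\[
\Ren_r(\rho\dvert\mu)\le\frac23\,\log\lambda^{d-1}+O(\log\log\lambda)\,.
\]
\end{corollary}

The matching lower bounds are due to Sogge \cite{Sog88} and Smith and Sogge \cite{SS94}.

\begin{proposition}\label{prop:sharp}
For every $d\ge2$ and $p\ge2$, the power of $\lambda$ in Theorem~\ref{thm:cluster} cannot be lowered. In Corollary~\ref{cor:renyi}, neither the constant $2/3$ nor the range of $r$ can be improved.
\end{proposition}

\subsection{Proof technique: Averaging along wave packets}

\subsubsection{Reduction to a flow with bounded force}\label{sec:reduction}

Set $N=\hbar^{-1/3}$ and $\psi(s,y)=N^{-n}u(s/N,y/N^2)$, which preserves the $L^2$ norm. In these variables the time interval is $[0,N]$, Planck's constant is $1$, and the Hamiltonian is $\frac12|\eta|^2+g$, where $g(s,y,\eta)=N^2f(s/N,y/N^2,\eta/N)$. The function $g$ vanishes for $|\eta|\ge RN$, and
\begin{equation}\label{eq:g}
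|\partial_\eta^\alpha g|\lesssim N^{2-|\alpha|}\,,\qquad
|\partial_s\partial_\eta^\alpha g|\lesssim N^{1-|\alpha|}\,,\qquad
|\nabla_y\partial_\eta^\alpha g|\lesssim N^{-|\alpha|}\,.
\end{equation}
Fix a Schwartz probability density $\varphi$ on $\R^n$ with Fourier support in the unit ball. Let $g_k$ be the convolution of $g$ in $y$ with $2^{kn}\varphi(2^k\cdot)$, and choose $k_*$ with $N\le2^{k_*}<2N$. We split the Hamiltonian into a smooth part and a rough part:
\[
K=\tfrac12|\eta|^2+g_0\,,\qquad G=\sum_{k=1}^{k_*}G_k\,,\qquad G_k=(g_k-g_{k-1})^w\,.
\]
We can write $g=\int h(s,y,\zeta)e^{i\zeta\cdot\eta/N}\dd\zeta$ with $|\nabla_yh|\le C_l\langle\zeta\rangle^{-l}$ for every $l$. Hence, by \eqref{eq:quant},
\begin{equation}\label{eq:Gk}
G_kw(y)=\int h_k\big(s,y+\tfrac{\zeta}{2N},\zeta\big)\,w\big(y+\tfrac\zeta N\big)\dd\zeta\,,\qquad |h_k|\le C_l\,2^{-k}\langle\zeta\rangle^{-l}\,.
\end{equation}
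Thus $\|G_k\|\lesssim2^{-k}$ and $\|G\|\lesssim1$. In the same way $\|(g-g_{k_*})^w\|\lesssim1/N$.

For $k\le k_*$, the operator $g_k^w$ couples frequencies $\eta$ and $\eta'$ only if $|\eta-\eta'|\le2N$ and $|\eta+\eta'|\le2RN$. So for each $R'\ge R+1$, both $K^w$ and $G$ preserve the space of functions with Fourier support in $\{|\eta|\le R'N\}$.

Equation \eqref{eq:QHF} now reads $i\partial_s\psi=(K^w+G)\psi+F_1$, with $\|F_1(s)\|\lesssim N^{-1}(\|F(s/N)\|+\|\psi(s)\|)$. The term $F_1$ has Fourier support in $\{|\eta|\le(R+1)N\}$, because the other terms do. Since $K^w+G$ is self-adjoint, Gr\"onwall's inequality gives $\int_0^N\|F_1\|\dd s\lesssim\|u(0)\|+\int_0^1\|F\|\dd t$. By Duhamel's formula and Minkowski's inequality, it is enough to treat solutions of
\begin{equation}\label{eq:model}
i\partial_s\psi=(K^w+G)\psi\,,\qquad\|\psi(s)\|=1\,,\qquad\operatorname{supp}\hat\psi(s)\subseteq\{|\eta|\le(R+1)N\}\,.
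\end{equation}
The rescaling gives $\|u\|_{L^qL^p}=N^{n-2n/p-1/q}\|\psi\|_{L^qL^p}$. Therefore \eqref{eq:flow} follows from
\begin{equation}\label{eq:goal}
\|\psi\|_{L^q([0,N];L^p)}\lesssim N^{\frac n2-\frac2q-\frac np}\,.
\end{equation}

\subsubsection{Wave packets on unit time intervals}

From now on $\psi$ solves \eqref{eq:model}. Let $U(s,r)$ and $\chi_{s,r}$ be the propagator and the classical flow of the smooth part $K$, and let $v(s,z)=\nabla_\eta K(s,z)$ be its velocity at $z=(y,\eta)$. For each integer $0\le j<N$ and $s\in I_j=[j,j+1]$, expand
\begin{equation}\label{eq:expansion}
\psi(s)=\sum_{\gamma}c_{j,\gamma}(s)\,U(s,j)\phi_\gamma\,,\qquad c_j(s)=\V\,U(j,s)\psi(s)\,.
\end{equation}
A \emph{packet} is a pair $(j,\gamma)$ with $\gamma=(y,\eta)$. Its \emph{axis} and its \emph{mass} are
\[
Y_{j,\gamma}(s)=y+(s-j)\,v(j,\gamma)\,,\qquad
m_{j,\gamma}=|c_{j,\gamma}(j)|^2+\int_{I_j}|c_{j,\gamma}'(s)|^2\dd s\,.
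\]
Note that $|c_{j,\gamma}(s)|^2\le2m_{j,\gamma}$ on $I_j$. We discard the packets of zero mass. For the others, $\phi_\gamma$ has Fourier support in $\{|\eta|\le R_1N\}$ with $R_1=R+1+2\sqrt n$, and $|v(j,\gamma)|\lesssim N$.

\begin{lemma}\label{lem:packets}
The following hold uniformly in $j$.
\begin{enumerate}
\item[(a)] For $s\in I_j$, $\;|U(s,j)\phi_\gamma(x)|\lesssim\langle x-Y_{j,\gamma}(s)\rangle^{-n-1}$.
\item[(b)] Let $2<q_0<\infty$ and $p_0\in[2,\infty]$ satisfy $\frac2{q_0}+\frac n{p_0}=\frac n2$. If $w$ has Fourier support in $\{|\eta|\le R_1N\}$, then $\|U(\cdot,j)w\|_{L^{q_0}(I_j;L^{p_0})}\lesssim\|w\|$.
\item[(c)] If $\omega\colon\R^{2n}\to[1,\infty)$ has Lipschitz constant $O(1)$, then
$\sum_\gamma\omega(\gamma)\,m_{j,\gamma}\lesssim\sum_\gamma\omega(\gamma)\,|c_{j,\gamma}(j)|^2$.
In particular, $\sum_\gamma m_{j,\gamma}\lesssim1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:packets}. Summing (b) over the intervals loses a power of $N$. To avoid this loss we must relate different intervals to each other.

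\subsubsection{Bounding the total bending of a convex function}

Let $a\colon\R^{1+n}\to\R$ be convex. For $z=(y,\eta)$, let $\ell(\tau)=a(j+\tau,\,y+\tau v(j,z))$, and define the \emph{bending} of $a$ along this line by
\[
\Delta_j(z)=\big(\ell(2)-\ell(1)\big)-\big(\ell(0)-\ell(-1)\big)\ge0\,.
\]

\begin{lemma}\label{lem:key}
Let $a(s,y)$ be convex, $N$-Lipschitz in $s$ and $1$-Lipschitz in $y$. Then for every $W\ge1$,
\[
\sum_{j,\gamma}\big(\Delta_j(\gamma)-4W\big)_+\,m_{j,\gamma}\lesssim N\log\Big(2+\frac NW\Big)\,.
\]
\end{lemma}

We outline the argument here and give the complete proof in Appendix~\ref{app:key}.

\begin{proof}[Proof sketch]
\emph{Step 1: The classical inequality.} Consider a particle with speed $O(N)$ and acceleration $O(1)$. The slope of $a$ along its path is $O(N)$. In one unit of time, the slope increases by the bending, up to an error $O(1)$ caused by the acceleration. So the total bending in time $N$ is $O(N)$.

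\emph{Step 2: Quantization.} Measured as a difference quotient over a time of order one, the slope is a Lipschitz function on phase space. The smooth quantum flow transports such a function with error $O(1)$, by Proposition~\ref{prop:tataru}.

\emph{Step 3: The rough part.} The operator $G_k$ has norm $O(2^{-k})$ and moves packets by $O(2^k)$, so it contributes $O(1)$ per unit time. After smoothing $a$ at scale $W$, the terms with $2^k\le W$ contribute $O(1)$ in total. Only $O(\log(2+N/W))$ terms remain.
\end{proof}

\subsection{Proofs of the main results}

A packet $(j,\gamma)$ \emph{meets} the point $(s,x)$ if $s\in I_j$ and $|Y_{j,\gamma}(s)-x|\le1$. A \emph{bush} is a set of packets with the same $j$ that all meet one point, called its \emph{center}. Lemma~\ref{lem:key} gives the following count, which we prove in Section~\ref{sec:proof-count}.

\begin{lemma}\label{lem:count}
Suppose there are $B\ge1$ pairwise disjoint bushes, each consisting of exactly $M$ packets of mass at least $\alpha>0$. Put $\cE=BM\alpha$ and $\kappa=M^2\alpha/N^n$. Then $M\lesssim N^n$, $M\alpha\lesssim1$, and
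\[
\cE\lesssim\min\Big\{N,\ \kappa^{-1/n}\log^2\Big(2+\frac1\kappa\Big)\Big\}\,.
\]
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:flow}}\label{sec:proof-flow}

\begin{proof}
We prove \eqref{eq:goal}, with a factor $\log^3N$ in the case of equality. Define
\[
\theta=\frac2n\Big(\frac2q+\frac np\Big)\,,\qquad
\epsilon=\frac1n\Big(\frac n2-\frac3q-\frac np\Big)\ge0\,,\qquad q_0=\theta q\,,\qquad p_0=\theta p\,.
\]
Then $\frac{1-\theta}2=\frac1{nq}+\epsilon$, $\;\frac2{q_0}+\frac n{p_0}=\frac n2$, and $q_0=q-\frac2n-2q\epsilon$. If $\epsilon=0$, then $q_0>2$. If $\epsilon>0$, Bernstein's inequality shows that \eqref{eq:goal} for one $p$ implies it for all larger $p$. So we may decrease $p$ until $\epsilon$ is positive and small enough that $q_0>2$.

\paragraph{Decomposition into bushes.}
Fix $j$ and $\alpha\in2^{\Z}$. By Lemma~\ref{lem:packets}(c), finitely many packets $(j,\gamma)$ have mass in $[\alpha,2\alpha)$. Let $M$ run through the powers of two in decreasing order, from a value larger than the number of these packets down to $M=1$. At stage $M$, as long as some point is met by at least $M$ of the remaining packets, remove exactly $M$ of them as a bush. Every packet is eventually removed. Let $\Gamma_{j,\alpha,M}$ be the set of $\gamma$ removed at stage $M$. No point is met by $2M$ of these packets, because they all survived the preceding stage.

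For $s\in I_j$, let $\psi_{\alpha,M}(s)$ be the part of the sum \eqref{eq:expansion} over $\Gamma_{j,\alpha,M}$. Then $\psi=\sum_{\alpha,M}\psi_{\alpha,M}$. Fix a nonempty class $(\alpha,M)$. Let $B$ be its number of bushes, counted over all $j$, and define $\cE$ and $\kappa$ as in Lemma~\ref{lem:count}.

\paragraph{Estimate for one class.}
Cover $\R^n$ by unit balls with bounded overlap. At any time, each ball contains fewer than $2M$ of the axes from $\Gamma_{j,\alpha,M}$. Lemma~\ref{lem:packets}(a) and the bound $|c_{j,\gamma}(s)|\le2\sqrt\alpha$ give
\begin{equation}\label{eq:sup}
\|\psi_{\alpha,M}\|_{L^\infty}^2\lesssim M^2\alpha=\kappa N^n\,.
\end{equation}
On $I_j$ we have $\psi_{\alpha,M}(s)=U(s,j)w(s)$, where $w(s)=\V^*\mathbf 1_{\Gamma_{j,\alpha,M}}c_j(s)$. Write $w(s)=w(j)+\int_j^sw'$. Minkowski's inequality and Lemma~\ref{lem:packets}(b) give
\[
\|\psi_{\alpha,M}\|_{L^{q_0}(I_j;L^{p_0})}\lesssim\|w(j)\|+\int_{I_j}\|w'\|\dd s
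\lesssim\Big(\sum_{\gamma\in\Gamma_{j,\alpha,M}}m_{j,\gamma}\Big)^{1/2}\,.
\]
The last sum is $O(1)$ and $q_0>2$. Summing the $q_0$-th powers over $j$ therefore yields $\|\psi_{\alpha,M}\|_{L^{q_0}L^{p_0}}^{q_0}\lesssim\cE$. We combine this with \eqref{eq:sup} and then apply Lemma~\ref{lem:count}:
\begin{align}
\|\psi_{\alpha,M}\|_{L^qL^p}
&\le\|\psi_{\alpha,M}\|_{L^\infty}^{1-\theta}\,\|\psi_{\alpha,M}\|_{L^{q_0}L^{p_0}}^\theta
\lesssim(\kappa N^n)^{\frac{1-\theta}2}\,\cE^{1/q}\notag\\
&\lesssim N^{\frac n2-\frac2q-\frac np}\;\kappa^\epsilon\,
\min\Big\{N\kappa^{1/n},\ \log^2\Big(2+\frac1\kappa\Big)\Big\}^{1/q}\,.\label{eq:class}
\end{align}

\paragraph{Summation over the classes.}
We have $\kappa=(M/N^n)(M\alpha)$. The two factors determine the class, and each ranges over a dyadic sequence that is bounded above by a constant. Hence there are $O(\langle i\rangle)$ classes with $2^{-i}\le\kappa<2^{1-i}$, and none unless $i\ge-C$. By \eqref{eq:class},
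\[
\|\psi\|_{L^qL^p}\lesssim N^{\frac n2-\frac2q-\frac np}\sum_{i\ge-C}\langle i\rangle\,2^{-i\epsilon}\min\big\{N2^{-i/n},\langle i\rangle^2\big\}^{1/q}\,.
\]
If $\epsilon>0$, the sum is $O(1)$. If $\epsilon=0$, the terms with $i\le n\log_2N$ contribute $O(\log^3N)$, and the others contribute $O(\log N)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:count}}\label{sec:proof-count}

\begin{proof}
Lemma~\ref{lem:packets}(c) gives $M\alpha\lesssim1$ and $\cE\lesssim N$. Let $P_b=(s_b,x_b)$, for $1\le b\le B$, be the centers.

\paragraph{The velocities in a bush are spread out.}
Consider the packets of one bush whose velocities $v(j,\gamma)$ lie in a given unit ball. Since they meet the center, their positions $y$ lie in a ball of radius $2$. For each $y$, the bound $\nabla_\eta^2K\succeq\frac12I$ confines $\eta$ to a set of diameter at most $4$. So there are $O(1)$ such packets. All velocities are $O(N)$, so $M\lesssim N^n$, and hence $\kappa\lesssim1$.

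\paragraph{The convex weight.}
Let $\mathcal D=[-N,N]\times\{y\in\R^n:|y|\le1\}$. By Brenier's theorem, there is a convex function $\Phi$ whose gradient pushes the uniform measure on $\mathcal D$ to $\frac1B\sum_b\delta_{P_b}$. Define
\[
a(P)=\sup_{\vartheta\in\mathcal D}\big(\vartheta\cdot P-\Phi(\vartheta)\big)\,.
\]
This function is convex, and its subgradients lie in $\mathcal D$, so Lemma~\ref{lem:key} applies to it. The subdifferential $S_b=\partial a(P_b)$ contains every $\vartheta\in\mathcal D$ with $\nabla\Phi(\vartheta)=P_b$. Thus $|S_b|\ge|\mathcal D|/B\gtrsim N/B$.

For $v\in\R^n$, define the width
\[
w_b(v)=\max_{\vartheta\in S_b-S_b}\vartheta\cdot(1,v)\,,
\]
which is $2$-Lipschitz in $v$. It equals the jump in the derivative of $\tau\mapsto a(P_b+\tau(1,v))$ at $\tau=0$. Let $(j,\gamma)$ belong to bush $b$. Translate its axis in space so that it passes through $P_b$. This changes each of the four terms of $\Delta_j(\gamma)$ by at most $1$. Since $s_b\in[j,j+1]$, convexity shows that the bending along the translated line is at least the jump. Therefore
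\begin{equation}\label{eq:jump}
\Delta_j(\gamma)\ge w_b\big(v(j,\gamma)\big)-4\,.
\end{equation}

\paragraph{Few velocities have small width.}
For $w>0$, let $\Omega_b(w)=\{v:w_b(v)\le w\}$. The cone $\{\tau(1,v):0\le\tau\le1/w,\ v\in\Omega_b(w)\}$ lies in $(S_b-S_b)^\circ$, and its volume is $|\Omega_b(w)|\,w^{-n-1}/(n+1)$. The Blaschke--Santal\'o inequality gives
\[
|\Omega_b(w)|\lesssim\frac{w^{n+1}}{|S_b-S_b|}\lesssim\frac{w^{n+1}B}N\,.
\]
Let $W\ge1$. If a packet of bush $b$ has $\Delta_j(\gamma)\le5W$, then by \eqref{eq:jump} the unit ball around its velocity lies in $\Omega_b(11W)$. These balls have bounded overlap, by the first step. So each bush has at most $C_1W^{n+1}B/N$ such packets, for a constant $C_1$.

\paragraph{Conclusion.}
Set
\[
X=\Big(\frac{BN^n}M\Big)^{\frac1{n+1}}=\Big(\frac\cE\kappa\Big)^{\frac1{n+1}}\,,\qquad
W=(2C_1)^{-\frac1{n+1}}\,\frac NX\,.
\]
If $W\ge1$, then at least $M/2$ packets of every bush have $\Delta_j(\gamma)>5W$. Lemma~\ref{lem:key} gives $\frac12\cE W\lesssim N\log(2+N/W)$, that is,
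\begin{equation}\label{eq:EX}
\cE\lesssim X\log(2+X)\,.
\end{equation}
If $W<1$, then $X\gtrsim N\gtrsim\cE$, and \eqref{eq:EX} holds as well. Since $\cE=\kappa X^{n+1}$, we obtain $\kappa X^n\lesssim\log(2+X)$. For $X\ge1$ this implies $X^{n/2}\lesssim1/\kappa$. So in all cases $\log(2+X)\lesssim\Lambda$, where $\Lambda=\log(2+1/\kappa)$. It follows that $X\lesssim(\Lambda/\kappa)^{1/n}$, and \eqref{eq:EX} gives $\cE\lesssim\kappa^{-1/n}\Lambda^2$.
\end{proof}

%%%%%%%%%%
\section{Connections to Hamiltonian flow for sampling}

This section explains the parallel with \cite{MSWW26}. It is not used in the proofs. Both arguments pair the momentum with a transport field, and both use the fact that this pairing cannot keep growing. The ingredients correspond as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ll}
&Sampling \cite{MSWW26}&Quantum flow\\\hline
Measure transported&position law at time $t$&centers of bushes in space-time\\
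Transport field&Brenier displacement to $\nu$&gradient of $a$\\
Control of the force&convex potential&Lipschitz potential\\
Concentration forces spread velocities by&conservation of $\KL$&uncertainty principle\\
Determinant inequality&Gaussian comparison&Blaschke--Santal\'o
\end{tabular}
\end{center}

The energy shell of a spectral cluster supports about $\lambda^{d-1}$ quantum states. A single state therefore has relative entropy about $\log\lambda^{d-1}$ on phase space, and this plays the role of $\KL(\rho_0\dvert\nu)$ in \eqref{eq:MSWW}. Corollary~\ref{cor:renyi} says that at most two thirds of it is visible in position.

The same example explains the constant in both settings. In the potential $|x|$, the virial theorem says that on average two thirds of the energy is potential energy. The quantum ground state of this potential has width $\hbar^{2/3}$ in position and $\hbar^{1/3}$ in momentum, and it gives the lower bound in Proposition~\ref{prop:sharp}.

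%%%%%%%%%%
\section{Discussion}

We have shown that the two-thirds averaging law holds for quantum Hamiltonian dynamics with Lipschitz coefficients, and that it determines the $L^p$ exponents of spectral clusters in every dimension.

The results have three limitations. First, the constants depend on the dimension, unlike those in \eqref{eq:MSWW}, and we do not obtain a new mixing time bound for a sampler. Second, we do not know whether the logarithm in Theorem~\ref{thm:cluster} is needed for $2(d+1)/(d-1)<p\le p_*$. It is not needed for smaller $p$ \cite{Smi06b}, and a logarithmic loss also appears in \cite{KST14} for $d=2$. Third, sharpness refers to the class of Lipschitz metrics. A smooth boundary makes the doubled metric singular in one direction only, and we do not claim that Corollary~\ref{cor:boundary} is optimal for $d\ge3$.

It would be interesting to extend Corollary~\ref{cor:renyi} to mixed states, with $\log\lambda^{d-1}$ reduced by the von Neumann entropy. Another question is whether Theorem~\ref{thm:cluster} holds on convex domains with no smoothness assumption.

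%%%%%%%%%%
\appendix

\section{Properties of the rescaled flow}

\subsection{The smooth part}

By \eqref{eq:g}, we have $|\partial_\eta^\alpha g_0|\lesssim N^{2-|\alpha|}$, and $|\partial_y^\beta\partial_\eta^\alpha g_0|\lesssim N^{-|\alpha|}$ whenever $\beta\ne0$. So all phase-space derivatives of $K$ of order at least two are bounded, and Proposition~\ref{prop:tataru} applies. For $|s-r|\le1$, the flow $\chi_{s,r}$ is bi-Lipschitz with constant $O(1)$, by Gr\"onwall's inequality. Since $\varphi$ is a probability density, $\frac12I\preceq\nabla_\eta^2K\preceq2I$. The velocity satisfies
\begin{equation}\label{eq:v}
|\nabla_zv|\lesssim1\,,\qquad|\nabla_z^2v|\lesssim1/N\,.
\end{equation}
Along a classical trajectory,
\[
\dot v=\partial_s\nabla_\eta g_0+(\nabla_y\nabla_\eta g_0)\,v-(\nabla_\eta^2K)\,\nabla_yg_0=O(1)\,,
\]
because $|v|\lesssim N$ on the support of $g_0$. Hence, if $(y',\eta')=\chi_{s,r}(y,\eta)$ and $|s-r|\le1$, then
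\begin{equation}\label{eq:straight}
y'=y+(s-r)\,v(r,y,\eta)+O(1)\,,\qquad v(s,y',\eta')=v(r,y,\eta)+O(1)\,.
\end{equation}

We identify a function $A$ on $\R^{2n}$ with the diagonal matrix $(A(\gamma))_\gamma$, and we write $\T[A]=\V^*A\V$. We use $\T[A]$ only for functions $A$ that are bounded where $\eta$ is bounded, and only on vectors with bounded Fourier support. All the operators below preserve this class of vectors, so no domain issues arise. A \emph{weight} is a function $\omega\ge1$ on $\R^{2n}$ with Lipschitz constant $O(1)$, and $\ell^2(\omega)$ has the norm $\|\omega^{1/2}c\|$. Every weight satisfies $\omega(z)/\omega(z')\lesssim\langle z-z'\rangle$.

\begin{lemma}\label{lem:egorov}
Let $|s-r|\le1$, and write $U=U(s,r)$, $\chi=\chi_{s,r}$ and $\cU=\V U\V^*$.
\begin{enumerate}
\item[(a)] If $A$ has Lipschitz constant $O(1)$, then $\|U^*\T[A]U-\T[A\circ\chi]\|\lesssim1$.
\item[(b)] For every weight $\omega$, the maps $\cU\colon\ell^2(\omega)\to\ell^2(\omega\circ\chi^{-1})$ and $\cU^*\colon\ell^2(\omega\circ\chi^{-1})\to\ell^2(\omega)$ have norm $O(1)$.
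\end{enumerate}
\end{lemma}

\begin{proof}
Since $\chi$ is bi-Lipschitz, Schur's test shows that a matrix with entries $O(\langle\gamma'-\chi(\gamma)\rangle^{-2n-1})$ has norm $O(1)$. By Proposition~\ref{prop:tataru}, this applies to $\cU$ even after its entries are multiplied by factors of size $O(\langle\gamma'-\chi(\gamma)\rangle)$. This proves (b), and it shows that $A\,\cU-\cU\,(A\circ\chi)$ has norm $O(1)$. Since $\V U=\cU\V$ and $\V^*\cU^*\cU=\V^*$,
\[
U^*\T[A]U=\V^*\cU^*A\,\cU\V=\V^*\cU^*\cU\,(A\circ\chi)\V+O(1)=\T[A\circ\chi]+O(1)\,.\qedhere
\]
\end{proof}

\subsection{The rough part}

\begin{lemma}\label{lem:rough}
Fix a time $s$, and let $\cG=\V G\V^*$.
\begin{enumerate}
\item[(a)] For every weight $\omega$, the matrix $\cG$ has norm $O(1)$ on $\ell^2(\omega)$.
\item[(b)] If $1\le W\le N$, $|\nabla A|\lesssim1$ and $|\nabla^2A|\lesssim1/W$, then $\|[\T[A],G]\|\lesssim\log(2+N/W)$.
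\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cG_k=\V G_k\V^*$, and partition $\Z^{2n}$ into cubes of side $2^k$. For two cubes $Q,Q'$, let $\varrho=2^k+\operatorname{dist}(Q,Q')$. We claim that for every $l$,
\begin{equation}\label{eq:block}
\|\mathbf 1_Q\cG_k\mathbf 1_{Q'}\|\le C_l\,2^{-k}(2^k/\varrho)^l\,.
\end{equation}
When $\varrho\le C2^k$, this follows from $\|G_k\|\lesssim2^{-k}$. For the other pairs, note that the entry $\langle G_k\phi_{\gamma'},\phi_\gamma\rangle$ vanishes unless $|\eta-\eta'|\le2^k+2\sqrt n$. If $C$ is large, the nonzero entries of the block therefore have $|y-y'|\gtrsim\varrho$. By \eqref{eq:Gk}, they are $O(2^{-k}\varrho^{-l'})$ for every $l'$. The block has at most $\varrho^{4n}$ entries, so its Hilbert--Schmidt norm obeys \eqref{eq:block}.

We use \eqref{eq:block} through the block form of Schur's test. If each block of a matrix has norm $O(\varrho^{\,t})\|\mathbf 1_Q\cG_k\mathbf 1_{Q'}\|$, for a fixed $t\ge0$, then the matrix has norm $O(2^{k(t-1)})$.

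For (a), note that $\sup_Q\omega/\inf_{Q'}\omega\lesssim\varrho$. Thus $\|\omega^{1/2}\cG_k\,\omega^{-1/2}\|\lesssim2^{-k/2}$, which is summable in $k$.

For (b), we have $[\T[A],G]=\V^*[A,\cG]\V$, so it is enough to bound $[A,\cG]$. In each block we may subtract from $A$ its value at a point of $Q$, after which $|A|\lesssim\varrho$ on $Q\cup Q'$. Hence $\|[A,\cG_k]\|\lesssim1$, and the indices with $W<2^k\le2^{k_*}$ contribute $O(\log(2+N/W))$.

For the other indices, let $z_1,\dots,z_{2n}$ be the coordinate functions, and define
\[
E_k=[A,\cG_k]-\sum_{i=1}^{2n}(\partial_iA)\,[z_i,\cG_k]\,.
\]
This expression vanishes when $A$ is affine. So in each block we may subtract from $A$ its first-order Taylor polynomial at a point of $Q$. Then $|A|\lesssim\varrho^2/W$ and $|\nabla A|\lesssim\varrho/W$ on $Q\cup Q'$. The block of $[z_i,\cG_k]$ has norm $O(\varrho)\|\mathbf 1_Q\cG_k\mathbf 1_{Q'}\|$. Hence $\|E_k\|\lesssim2^k/W$, and $\sum_{2^k\le W}\|E_k\|\lesssim1$.

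It remains to show that $\|[z_i,\V b^w\V^*]\|\lesssim1$, where $b=g_{k_0}-g_0$ and $k_0=\lfloor\log_2W\rfloor$. Let $Z_i=z_i^w$, which is a position or momentum operator. Define $\V_i$ like $\V$, with the Schwartz function $Z_i\phi$ in place of $\phi$; it is bounded. Since $Z_i\phi_\gamma=z_i(\gamma)\phi_\gamma+(Z_i\phi)_\gamma$, we have $z_i\V=\V Z_i-\V_i$. Therefore
\[
[z_i,\V b^w\V^*]=\V[Z_i,b^w]\V^*-\V_i\,b^w\V^*+\V\,b^w\V_i^*\,.
\]
Here $\|b^w\|\lesssim1$. Up to a unimodular constant, $[Z_i,b^w]$ is the Weyl quantization of a first derivative of $b$. In the representation \eqref{eq:quant}, a $y$-derivative of $b$ has a coefficient bounded by $2\sup_y|\nabla_yh|$, and an $\eta$-derivative multiplies the coefficient of $b$ by a component of $i\zeta/N$. In both cases the norm is $O(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:packets}}\label{app:packets}

\begin{proof}
(a) Expand $U(s,j)\phi_\gamma=\sum_{\gamma'}\langle U(s,j)\phi_\gamma,\phi_{\gamma'}\rangle\phi_{\gamma'}$. By Proposition~\ref{prop:tataru}, this function decays rapidly away from the position component of $\chi_{s,j}(\gamma)$. That position is $Y_{j,\gamma}(s)+O(1)$ by \eqref{eq:straight}.

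(b) Let $\Pi=\beta(D/N)$, where $\beta\in C_c^\infty$ is real and equals $1$ on the ball of radius $R_1$. Then $U(s,j)w=\Pi U(s,j)w$. By the $TT^*$ argument \cite[Theorem~1.2]{KeT98}, it suffices to prove the dispersive estimate
\[
\|\Pi\,U(r+\tau,r)\,\Pi\|_{L^1\to L^\infty}\lesssim\tau^{-n/2}\,,\qquad0<\tau\le1\,.
\]
Negative $\tau$ follows by taking adjoints. If $\tau\le N^{-2}$, unitarity bounds the left side by $\|\Pi\|_{L^1\to L^2}^2\lesssim N^n\le\tau^{-n/2}$.

For $N^{-2}\le\tau\le1$, dilating space by $\sqrt\tau$ turns $U(r+\tau,r)$ into the time-one propagator $\tilde U$ of
\[
\tilde K(s,y,\eta)=\tau K\big(r+\tau s,\sqrt\tau\,y,\eta/\sqrt\tau\big)\,.
\]
Since $N\sqrt\tau\ge1$, all phase-space derivatives of $\tilde K$ of order at least two are bounded. Also $\nabla_\eta^2\tilde K\succeq\frac12I$, and the trajectories of $\tilde K$ have acceleration $O(\tau^{3/2})$. So the proof of (a) applies to $\tilde U$. The kernel $\sum_\gamma\tilde U\phi_\gamma(x)\overline{\phi_\gamma(x')}$ of $\tilde U$ is then bounded by a constant times
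\[
\sum_{y\in\Z^n}\langle x'-y\rangle^{-n-1}\sum_{\eta\in\Z^n}\big\langle x-y-\nabla_\eta\tilde K(0,y,\eta)\big\rangle^{-n-1}\lesssim1\,.
\]
The inner sum is bounded because, for fixed $y$, the points $\nabla_\eta\tilde K(0,y,\eta)$ are $\frac12$-separated. Undoing the dilation gives the factor $\tau^{-n/2}$, and $\Pi$ is bounded on $L^1$ and $L^\infty$.

(c) By \eqref{eq:model} and \eqref{eq:expansion}, $c_j'=-i\,\cU^*\cG\,\cU\,c_j$, where $\cU=\V U(s,j)\V^*$. By Lemmas~\ref{lem:egorov}(b) and~\ref{lem:rough}(a), the matrix $\cU^*\cG\,\cU$ has norm $O(1)$ on $\ell^2(\omega)$. Gr\"onwall's inequality gives $\|\omega^{1/2}c_j'(s)\|\lesssim\|\omega^{1/2}c_j(j)\|$ for $s\in I_j$, which is the claim. For $\omega=1$, use $\|c_j(j)\|=1$.
\end{proof}

%%%%%%%%%%
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
The left side is nonincreasing in $W$, so we may assume $W\le N$. Let $\bar a$ be the convolution of $a$ in $y$ with $W^{-n}\varphi_0(\cdot/W)$, where $\varphi_0$ is a smooth probability density on the unit ball. Then $\bar a$ is convex and has the same Lipschitz bounds as $a$. Moreover, $|\bar a-a|\le W$ and $|\nabla_y^2\bar a|\lesssim1/W$. Its bending satisfies $\bar\Delta_j\ge(\Delta_j-4W)_+$.

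\paragraph{The observable.}
For an integer $j\ge-1$, $s\in[j,j+1]$ and $z=(y,\eta)$, define
\[
A_{j,s}(z)=\bar a\big(j+2,\ y+(j+2-s)\,v(s,z)\big)-\bar a\big(j,\ y+(j-s)\,v(s,z)\big)\,.
\]
This is the increment of $\bar a$ from time $j$ to time $j+2$, along the tangent line to the trajectory at time $s$. It has four properties:
\begin{enumerate}
\item[(i)] $A_{j,j}-A_{j-1,j}=\bar\Delta_j$, by the definitions.
\item[(ii)] $|A_{j,s}|\le2N+2|v|$, by the Lipschitz bounds on $\bar a$.
\item[(iii)] $|\nabla A_{j,s}|\lesssim1$ and $|\nabla^2A_{j,s}|\lesssim1/W+1/N\lesssim1/W$, by \eqref{eq:v}.
\item[(iv)] $A_{j,j+1}\circ\chi_{j+1,s}=A_{j,s}+O(1)$, by \eqref{eq:straight} and because $\bar a$ is $1$-Lipschitz in $y$.
\end{enumerate}

\paragraph{One unit of time.}
Let $\mathcal A(s)=U(j+1,s)^*\,\T[A_{j,j+1}]\,U(j+1,s)$. By Lemma~\ref{lem:egorov}(a) and (iv),
\begin{equation}\label{eq:approx}
\|\mathcal A(s)-\T[A_{j,s}]\|\lesssim1\,,\qquad s\in I_j\,.
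\end{equation}
When we differentiate along \eqref{eq:model}, the smooth part cancels:
\[
\frac{\mathrm d}{\mathrm ds}\langle\mathcal A(s)\psi(s),\psi(s)\rangle=i\,\big\langle[G,\mathcal A(s)]\psi(s),\psi(s)\big\rangle\,.
\]
Since $\|G\|\lesssim1$, by \eqref{eq:approx} we may replace $\mathcal A(s)$ on the right by $\T[A_{j,s}]$, at a cost $O(1)$. By Lemma~\ref{lem:rough}(b) and (iii), the derivative is then $O(\Lambda_W)$, where $\Lambda_W=\log(2+N/W)$.

Define $\Theta_j=\langle\T[A_{j-1,j}]\psi(j),\psi(j)\rangle$. Integrating over $I_j$, and using \eqref{eq:approx} at $s=j$ together with (i), we get
\[
\Theta_{j+1}=\langle\T[A_{j,j}]\psi(j),\psi(j)\rangle+O(\Lambda_W)
=\Theta_j+\sum_\gamma\bar\Delta_j(\gamma)\,|c_{j,\gamma}(j)|^2+O(\Lambda_W)\,.
\]

\paragraph{Summing in time.}
By (ii) and the Fourier support of $\psi$, we have $|\Theta_j|\lesssim N$ for all $j$. Summing over $0\le j<N$ gives $\sum_{j,\gamma}\bar\Delta_j(\gamma)|c_{j,\gamma}(j)|^2\lesssim N\Lambda_W$. By (i) and (iii), the function $1+\bar\Delta_j$ is a weight. Lemma~\ref{lem:packets}(c) now gives
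\[
\sum_{j,\gamma}(\Delta_j(\gamma)-4W)_+\,m_{j,\gamma}
\lesssim\sum_{j,\gamma}\big(1+\bar\Delta_j(\gamma)\big)|c_{j,\gamma}(j)|^2\lesssim N\Lambda_W\,.\qedhere
\]
\end{proof}

%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:cluster}}\label{app:cluster}

The reduction to a first-order equation is standard \cite{Smi06a,KST14}. We include it to verify Assumption~\ref{as:H}.

\begin{proof}
Normalize $\|u\|_2=1$, and set $\hbar=1/\lambda$ and $n=d-1$. Then $p_*=2+6/n$.

\paragraph{Step 1: The range of $p$.}
Since $d(\frac12-\frac1{p_*})<\frac32$, we can fix a finite $p_1>p_*$ with $d(\frac12-\frac1{p_1})<2$. It suffices to treat $p_*\le p\le p_1$. Indeed, smaller $p$ follow from H\"older's inequality between $L^2$ and $L^{p_*}$, because $\sigma(p_*)=\delta(p_*)$. For larger $p$, write $u=e^{-\hbar^2L}\tilde u$, where $\tilde u$ is a cluster with $\|\tilde u\|_2\lesssim1$. Nash's heat kernel bound \cite[Chapter~2]{Dav89} gives $\|e^{-\hbar^2L}\|_{L^{p_1}\to L^p}\lesssim\lambda^{d(1/p_1-1/p)}=\lambda^{\sigma(p)-\sigma(p_1)}$.

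\paragraph{Step 2: Localization.}
We will choose $r_0>0$ small, and then $\epsilon_0>0$ small in terms of $r_0$. By a partition of unity, it suffices to bound $w=\upsilon u$, where $\upsilon$ is a smooth cutoff to a small coordinate patch. After a linear change of coordinates, $\g^{ij}$ extends from the patch to a Lipschitz matrix on $\R^d$ within $\epsilon_0$ of the identity.

The spectral theorem gives $\|\nabla u\|\lesssim\lambda$ and $\|(L-\lambda^2)u\|\lesssim\lambda$. Elliptic regularity \cite[Theorem~8.8]{GT01} gives $\|u\|_{H^2}\lesssim\lambda^2$. In coordinates, $L$ is $-\g^{ij}\partial_i\partial_j$ plus a first-order operator with bounded coefficients. So for the symbol $Q(X,\Xi)=\g^{ij}(X)\Xi_i\Xi_j-1$ we have $\|Q(X,\hbar D)w\|\lesssim\hbar$, where now $D=-i\nabla_X$. By \eqref{eq:calculus}, also
\begin{equation}\label{eq:quasimode}
\|Q(X,\hbar D)\,\beta(\hbar D)w\|\lesssim\hbar\qquad\text{for each }\beta\in C_c^\infty(\R^d)\,.
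\end{equation}
Choose finitely many $\beta_i\in C_c^\infty$, each supported within distance $r_0$ of a unit vector, whose sum equals $1$ near the unit sphere. Write $w_i=\beta_i(\hbar D)w$ and $w_{\mathrm e}=w-\sum_iw_i$.

\paragraph{Step 3: The elliptic part.}
On the support of $1-\sum_i\beta_i$ we have $1+|\Xi|^2\lesssim\big||\Xi|^2-1\big|$, with a constant that depends on $r_0$ but not on $\epsilon_0$. By \eqref{eq:quasimode},
\[
\|(1-\hbar^2\Delta)w_{\mathrm e}\|\le C\hbar+C(r_0)\,\epsilon_0\,\|\hbar^2\Delta w_{\mathrm e}\|\,.
\]
For small $\epsilon_0$ the last term is absorbed. Sobolev's inequality at scale $\hbar$ then gives $\|w_{\mathrm e}\|_p\lesssim\hbar^{1-d(1/2-1/p)}\le\lambda^{\sigma(p)}$.

\paragraph{Step 4: The propagating parts.}
Fix $i$, and rotate the coordinates so that $\beta_i$ is supported near $(1,0,\dots,0)$. Write $X=(t,x)$ and $\Xi=(\tau,\xi)$, with index $0$ for $t$. For $|\xi|\le\frac12$ we can factor
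\[
Q=\g^{00}(X)\,\big(\tau-\tau_+(X,\xi)\big)\big(\tau-\tau_-(X,\xi)\big)\,.
\]
The roots $\tau_\pm$ are real and depend smoothly on $\xi$ and the coefficients $\g^{ij}$. So they and their $\xi$-derivatives are Lipschitz in $X$, and they are within $O(\epsilon_0)$ of $\pm\sqrt{1-|\xi|^2}$ in $C^2_\xi$. Let $\upsilon_0\in C_c^\infty(\R^n)$ equal $1$ on $\{|\xi|\le2\}$ and vanish outside $\{|\xi|\le3\}$. Define
\[
f(t,x,\xi)=\upsilon_0(\xi/r_0)\Big(1-\tau_+(t,x,\xi)-\tfrac12|\xi|^2\Big)\,.
\]
Since $1-\sqrt{1-|\xi|^2}-\frac12|\xi|^2$ vanishes to fourth order at $0$, we have $|\nabla_\xi^2f|\lesssim r_0^2+\epsilon_0/r_0^2$. So Assumption~\ref{as:H} holds, with $R=1$, for suitable $r_0$ and $\epsilon_0$.

Let $\tilde\beta\in C_c^\infty$ equal $1$ on the support of $\beta_i$ and be supported within $2r_0$ of $(1,0,\dots,0)$. The symbol $e=\tilde\beta/(\g^{00}(\tau-\tau_-))$ is admissible, and $e\,Q\beta_i=(\tau-1+H)\beta_i$. Apply $e(X,\hbar D)$ to the function in \eqref{eq:quasimode} and use \eqref{eq:calculus}. This gives
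\[
\big\|\big(\hbar D_t-1+H(t,x,\hbar D_x)\big)w_i\big\|_{L^2(\R^d)}\lesssim\hbar\,.
\]
Thus $e^{-it/\hbar}w_i$ solves \eqref{eq:QHF} for all $t\in\R$, with $\|F\|_{L^2(\R^d)}\lesssim1$, and it has the required Fourier support.

On each slab $S_k=[k,k+1]\times\R^n$, the energy estimate gives $\|w_i(k)\|\lesssim\|w_i\|_{L^2(S_k)}+\|F\|_{L^2(S_k)}$. Apply Theorem~\ref{thm:flow} on $S_k$ with $q=p$. Condition \eqref{eq:range} becomes $p>p_*$, and the power of $\lambda$ is $n(\frac12-\frac1p)-\frac1p=\sigma(p)$. Since $p\ge2$, the $p$-th powers can be summed over $k$. This gives $\|w_i\|_p\lesssim\lambda^{\sigma(p)}$, with an additional factor $\log^3\lambda$ when $p=p_*$.
\end{proof}

%%%%%%%%%%
\section{Auxiliary results and proofs}\label{app:aux}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
As in \cite{SS07}, glue two copies of the manifold along the boundary, using boundary normal coordinates. Near the seam the metric is $\mathrm dx_d^2+\g'(x',|x_d|)$, which is Lipschitz. Odd extension takes Dirichlet eigenfunctions to eigenfunctions of the double, and even extension does the same for Neumann eigenfunctions. The eigenvalues are unchanged, so Theorem~\ref{thm:cluster} applies.
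\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
By monotonicity, it suffices to take $r=p_*/2$, so that $r-1=3/(d-1)$. Since $p_*\delta(p_*)=2$, Theorem~\ref{thm:cluster} gives $\int|u|^{p_*}\dd\mu\lesssim\lambda^2(\log\lambda)^{3p_*}$. Take logarithms and multiply by $(d-1)/3$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Work on the torus $(\R/2\pi\Z)^d$. For the flat metric, there are arbitrarily large $\lambda$ for which $\gtrsim\lambda^{d-1}$ lattice points $k$ satisfy $\lambda\le|k|\le\lambda+1$. The normalized sum of the corresponding functions $e^{ik\cdot X}$ has modulus $\gtrsim\lambda^{(d-1)/2}$ on a ball of radius $c/\lambda$. Its $L^p$ norm is therefore $\gtrsim\lambda^{\sigma(p)}$.

For the second example, write $X=(t,x)$ with $x\in[-\pi,\pi]^{d-1}$, and let $b(x)=1-\min\{|x|,\frac12\}$. Take $\g=b\,\mathrm dX^2$ and $\mu\propto b\dd X$, so that $L=-b^{-1}\Delta$. Let $w$ be the ground state of $-\Delta+|y|$ on $\R^{d-1}$, with eigenvalue $e_0$. Both $w$ and $\nabla w$ decay exponentially. For a large integer $k$, choose $\lambda$ with $\lambda^2-e_0\lambda^{4/3}=k^2$. Then $e^{ikt}w(\lambda^{2/3}x)$ solves $Lu=\lambda^2u$ on $\{|x|<\frac12\}$.

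Cut this function off smoothly inside $\{|x|<\frac12\}$ and normalize it, to obtain $u$ with $\|(L-\lambda^2)u\|=o(1)$. The projection of $u$ onto the eigenspaces with $\sqrt L\in[\lambda-\frac12,\lambda+\frac12]$ is a cluster within $o(1)$ of $u$ in $L^2$. So for every $\varepsilon\in(0,1)$ and large $\lambda$, this cluster has a fraction at least $1-\varepsilon$ of its mass on a set of measure $C_\varepsilon\lambda^{-2(d-1)/3}$. H\"older's inequality shows that its $L^p$ norm is $\gtrsim\lambda^{\delta(p)}$. The data processing inequality shows that its $\KL$ divergence is at least $(1-\varepsilon)\frac23\log\lambda^{d-1}-C'_\varepsilon$.

These examples show that both powers of $\lambda$ and the constant $2/3$ are optimal. If $r>p_*/2$, then $\sigma(2r)>\delta(2r)$, and the first example violates the bound in Corollary~\ref{cor:renyi}.
\end{proof}

\end{document}
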